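# How Wide Must a Random Network Be to Express Its Kernel Space? Quadratic Rates and a Dichotomy in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely, Frostig and Singer proved that tuning the last layer of a random network matches every function of norm $R$ in the dual kernel space, up to $\epsilon$ in an $L$-Lipschitz loss. Their width is quartic in $LR/\epsilon$ and, for bounded smooth activations, exponential in the depth. They asked whether either dependence can be improved. We reduce the quartic dependence to a quadratic one, which is optimal up to logarithms, for every computation skeleton. For the ReLU, width $\tilde O(\mathrm{depth}\cdot L^2R^2/\epsilon^2)$ suffices under any input distribution. For a bounded smooth activation $\sigma$, the dependence on depth is polynomial if $|\mathbb E\,X\sigma(X)\sigma'(X)|<1$, as holds for the usual sigmoids. If this quantity exceeds $1$, approximating the kernel requires exponential width.

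## 1 Introduction

A randomly initialized network computes a representation whose inner products approach a deterministic kernel as the width grows. Daniely, Frostig and Singer [10] made this quantitative for a general family of architectures, described by computation skeletons. They deduced that a convex problem over the last layer competes with a whole ball of the kernel space.

With one hidden layer the neurons are independent, and width of order $L^2R^2/\epsilon^2$ suffices up to logarithms. With more layers they are dependent, and the bound of [10] is $L^4R^4/\epsilon^4$ times a function of the depth. The loss arises because an entrywise kernel error of $r^{-1/2}$, at width $r$, is converted into a function error of $r^{-1/4}$. We avoid this conversion by approximating the Gram matrix multiplicatively, up to a ridge of order $1/r$. Our contributions are as follows.

- For ReLU skeletons of depth $D$, the sufficient width drops from $D^2L^4R^4/\epsilon^4$ to its square root, up to logarithms. The restriction $\epsilon\lesssim1/D$ and the dependence on the support size of the distribution both disappear.
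- For bounded smooth activations, $L^4R^4/\epsilon^4$ becomes $L^2R^2/\epsilon^2$, and no other factor gets worse.
- Exponential dependence on depth cannot be avoided for this class. The activation $1-\cos x$ is a counterexample.
- The dependence on depth is at most quadratic for every sigmoid listed in [10], including $\tanh$, erf and the logistic function.

## 2 Related work

**Random features.** The quadratic rate for one hidden layer is due to Rahimi and Recht [16] and, for full kernel balls, to Bach [3]. Comparing Gram matrices multiplicatively after adding a ridge is an idea we take from [3] and from Avron et al. [2]. Those arguments use the fact that the empirical kernel is an unbiased average of independent terms, which fails from depth two onward.

For deep networks the closest results are those of [10], on which Daniely [9] based an analysis of SGD. Guth et al. [13] approximate kernel functions by aligning representations, with rates that depend on spectral decay. Fan and Wang [11] determine the limiting spectrum for nearly orthogonal inputs. We know of no earlier distribution-free quadratic bound beyond one hidden layer.

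**Depth versus width.** Hanin and Rolnick [14] showed that the ratio of depth to width governs the fluctuations of lengths in ReLU networks. Our Theorem 5(b) is a version of that observation. Buchanan, Gilboa and Wright [6] obtained entrywise kernel concentration for fully connected ReLU networks at width nearly linear in the depth. Like them, we use martingales across layers and the fact that small angles have small fluctuations. Theorem 2 extends this type of estimate to all skeletons. Quantitative Gaussian limits [1, 5, 7] address a different question, the law of the output when the last layer is also random.

**Signal propagation.** The number $\mathbb E\,X\sigma(X)\sigma'(X)$ is the slope of the variance map of Poole et al. [15]. It is called the parallel susceptibility in [17], where its effect on fluctuations is computed perturbatively in $1/r$. Theorem 4 gives non-asymptotic bounds. Its upper bound covers all skeletons and all pairs of inputs, including in the chaotic phase.

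## 3 Setting

**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator, Frobenius and largest-entry norms, and $\preceq$ is the positive semidefinite (PSD) order. The symbols $\lesssim$, $O$, $\Omega$ and the letters $\alpha,\alpha_0,\alpha_1,\dots$ refer to universal constants unless stated otherwise. A hypothesis $r\gtrsim\cdots$ requires a sufficiently large constant. We always take $0<\delta\le1/2$.

**Activations.** All activations are normalized, meaning $\mathbb E\sigma(X)^2=1$ for a standard Gaussian $X$. This loses no generality under the initialization of [10]. The ReLU is $\sqrt2\max(x,0)$. An activation is *$C$-bounded* if it is twice continuously differentiable and $|\sigma|,|\sigma'|,|\sigma''|\le C$, so that $C\ge1$. Its dual is $\hat\sigma(\rho)=\mathbb E\sigma(X)\sigma(X')$, for standard Gaussians with correlation $\rho$.

**Skeletons and kernels.** Inputs are tuples $\mathbf x=(\mathbf x^1,\dots,\mathbf x^n)\in\mathcal X=(\mathbb S^{d-1})^n$. A skeleton $\mathcal S$ is a directed acyclic graph with $n$ input nodes and one output node $o$. Each of its $|\mathcal S|$ non-input nodes $v$ carries an activation $\sigma_v$. The depth of a node is the length of the longest path ending there, and $D=\mathrm{depth}(o)$. A *chain* is a skeleton that is a path.

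The $k$th input node has kernel $\langle\mathbf x^k,\mathbf y^k\rangle$. The other nodes have kernels
$$\kappa_v=\hat\sigma_v\big(\operatorname{avg}_{u\in\mathrm{in}(v)}\kappa_u\big).$$
We write $\kappa_{\mathcal S}=\kappa_o$, and $\mathcal H_{\mathcal S}^R$ for the ball of radius $R$ in its kernel space.

**Random networks.** The network of width $r$ has $d$ neurons per input node and $r$ neurons per non-input node. Each edge of $\mathcal S$ becomes a complete bipartite graph. The weights $\mathbf w$ are independent centered Gaussians. A weight entering node $v$ has variance $1/|\mathrm{in}(v)|$ if it leaves an input neuron, and $1/(r|\mathrm{in}(v)|)$ otherwise.

If $\phi^1,\dots,\phi^r$ are the functions computed at $o$, the empirical kernel is $\kappa_{\mathbf w}(\mathbf x,\mathbf y)=\frac1r\sum_l\phi^l(\mathbf x)\phi^l(\mathbf y)$. Its ball $\mathcal H_{\mathbf w}^R$ consists of the functions $r^{-1/2}\sum_l v_l\phi^l$ with $\|\mathbf v\|\le R$.

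**Approximation.** Fix a distribution $\mathcal D$ on labeled examples and a loss that is $L$-Lipschitz in the prediction. A class *$\epsilon$-approximates* a second class if every function in the second is matched by one in the first whose expected loss is larger by at most $\epsilon$.

## 4 Main results

In Theorems 1 and 3, either all activations are the ReLU or all are $C$-bounded. Put $\beta=1$ in the first case and $\beta=2C^2$ in the second, and let
$$\Theta=\sum_{k=1}^D\beta^{2k}.$$
Thus $\Theta=D$ for the ReLU, and $\Theta\le2(4C^4)^D$ for bounded activations.

**Theorem 1.** Let $K_{\mathcal S},K_{\mathbf w}$ be the Gram matrices of $\kappa_{\mathcal S},\kappa_{\mathbf w}$ on any $m$ inputs. Let $\Lambda=\log(2m|\mathcal S|/\delta)$. Let $\Lambda'=\Lambda+\log r$ for the ReLU and $\Lambda'=1$ for bounded activations. If $0<\eta\le1$ and $r\gtrsim\Theta\Lambda$, then with probability at least $1-\delta$,
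$$\pm(K_{\mathbf w}-K_{\mathcal S})\preceq\eta\,(K_{\mathcal S}+\lambda mI),\qquad\text{where }\lambda=\alpha\,\frac{\Theta\Lambda\Lambda'}{\eta^2r}.$$

**Theorem 2.** Let $\mathcal S$ have ReLU activations, let $0<\epsilon\le1$, and let $r\gtrsim D\log(2|\mathcal S|/\delta)/\epsilon^2$. For each $\mathbf x,\mathbf y$, with probability at least $1-\delta$ we have $|\kappa_{\mathbf w}(\mathbf x,\mathbf y)-\kappa_{\mathcal S}(\mathbf x,\mathbf y)|\le\epsilon$.

Our principal result concerns the function spaces.

**Theorem 3.** Let $\mu$ be any distribution on $\mathcal X$, and let $0<\epsilon\le LR$. Suppose that
$$r\gtrsim\frac{D\,L^2R^2}{\epsilon^2}\log^2\frac{2LR|\mathcal S|}{\epsilon\delta}\qquad\text{(ReLU)},$$
$$r\gtrsim\frac{(4C^4)^D L^2R^2}{\epsilon^2}\log\frac{2LRC|\mathcal S|}{\epsilon\delta}\qquad\text{($C$-bounded)}.$$
Then, with probability at least $1-\delta$, every function in $\mathcal H_{\mathcal S}^R$ is within $\epsilon/L$ of $\mathcal H_{\mathbf w}^{\sqrt2R}$ in $L^1(\mu)$, and every function in $\mathcal H_{\mathbf w}^R$ is within $\epsilon/L$ of $\mathcal H_{\mathcal S}^{\sqrt2R}$.

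In particular, $\mathcal H_{\mathbf w}^{\sqrt2R}$ $\epsilon$-approximates $\mathcal H_{\mathcal S}^R$, and $\mathcal H_{\mathcal S}^{\sqrt2R}$ $\epsilon$-approximates $\mathcal H_{\mathbf w}^R$. This holds simultaneously for all $L$-Lipschitz losses and all $\mathcal D$ with input marginal $\mu$.

The corresponding widths in [10] are
$$\frac{D^2L^4R^4}{\epsilon^4}\log\frac{|\mathrm{supp}\,\mathcal D|\,|\mathcal S|}{\delta}\qquad\text{and}\qquad\frac{(4C^4)^{D+1}L^4R^4}{\epsilon^4}\log\frac{LRC|\mathcal S|}{\epsilon\delta},$$
the first under the condition $\epsilon\lesssim1/D$. We turn to the exponential factor.

**Theorem 4.** Let all nodes carry the same $C$-bounded activation $\sigma$, and let $\gamma=\mathbb E\,X\sigma(X)\sigma'(X)$. Constants here may depend on $\sigma$.

(a) If $|\gamma|<1$, then for every skeleton the conclusion of Theorem 2 holds when $r\gtrsim D^2\log(2|\mathcal S|/\delta)/\epsilon^2$. The conclusion of Theorem 3 holds when $r\gtrsim D^2(LR/\epsilon)^4\log\frac{2LR|\mathcal S|}{\epsilon\delta}$.

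(b) If $|\gamma|>1$, there are $\epsilon_\sigma,\delta_\sigma>0$ with the following property. For every $D\ge1$ and $r\le\gamma^{2D}$, some chain of depth at most $D$ satisfies $\kappa_{\mathbf w}(\mathbf x,\mathbf x)\le\kappa_{\mathcal S}(\mathbf x,\mathbf x)-\epsilon_\sigma$ with probability at least $\delta_\sigma$.

Suppose $\sigma$ is a constant plus an odd increasing function $\sigma_0$ that is strictly concave on $[0,\infty)$. Then
$$0\le\gamma=\mathbb E\,X\sigma_0(X)\sigma_0'(X)<\mathbb E\sigma_0(X)^2\le1.$$
So part (a) covers the normalized logistic function, erf, $\tanh$, $\arctan$ and $x/\sqrt{1+x^2}$.

Finally we give lower bounds for the function spaces. Say that the network *collapses* at $\mathbf x$ if $\kappa_{\mathbf w}(\mathbf x,\mathbf x)\le1/8$. Then every $h\in\mathcal H_{\mathbf w}^{\sqrt2}$ has $|h(\mathbf x)|\le1/2$, while some $f\in\mathcal H_{\mathcal S}^1$ has $f(\mathbf x)=1$. Hence $\epsilon$-approximation fails for all $\epsilon<1/2$, on the single example $(\mathbf x,1)$ with the absolute loss.

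**Theorem 5.**

(a) Take the chain of depth one, with the ReLU or the logistic activation. For all $r,L,R$ there are $d$, $\mathcal D$ and an $L$-Lipschitz loss such that $\mathcal H_{\mathcal S}^R$ attains loss $0$, while with probability at least $0.9$ every function in $\mathcal H_{\mathbf w}$ has loss $\Omega(LR/\sqrt r)$.

(b) The ReLU chain of depth $D$ collapses with probability at least $1/2$ if $r\le D/\alpha$. For larger $r$, its kernel error is $\Omega(\sqrt{D/r})$ with probability $\Omega(1)$.

(c) Let $\sigma$ be proportional to $1-\cos x$. If $\alpha\le r\le1.7^D/\alpha$, some chain of depth at most $D$ collapses with probability $\Omega(1)$.

Thus Theorem 2 is tight up to its logarithm. In Theorem 3, the exponent of $LR/\epsilon$ is optimal, the exponent of $D$ is optimal for the ReLU, and a factor exponential in $D$ is necessary for the bounded class.

## 5 Mathematical background

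**Gaussian expectations.** We write $(a,b,c)$ for the $2\times2$ PSD matrix with diagonal $a,b$ and off-diagonal entry $c$. For $(X,X')$ centered Gaussian with this covariance, let
$$\bar\sigma(a,b,c)=\mathbb E\sigma(X)\sigma(X'),\qquad V(a)=\bar\sigma(a,a,a),$$
$$T_\sigma(a,b,c)=\big(V(a),V(b),\bar\sigma(a,b,c)\big).$$
If $h_l(a)$ is the $l$th Hermite coefficient of $x\mapsto\sigma(\sqrt a\,x)$, then
$$\bar\sigma(a,b,c)=\sum_{l\ge0}h_l(a)h_l(b)\big(c/\sqrt{ab}\big)^l.\tag{1}$$

For bounded activations put $e_{kl}=\mathbb E\sigma^{(k)}(X)\sigma^{(l)}(X')$. Gaussian integration by parts gives $\nabla\bar\sigma=(\frac12e_{20},\frac12e_{02},e_{11})$. Hence $T_\sigma$ is $\beta$-Lipschitz in $\|\cdot\|_\infty$, and $V'(1)=\gamma$.

For the ReLU put $s=\sqrt{ab}$ and $c=s\cos\vartheta$. Then $V(a)=a$ and $\bar\sigma=s(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$ [8]. Along a smooth path of positive definite matrices,
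$$\frac{d\bar\sigma}{dt}=\Big(1-\frac\vartheta\pi\Big)\dot c+\frac{\sin\vartheta}\pi\,\dot s,\qquad
\frac{d^2\bar\sigma}{dt^2}=\Big(1-\frac\vartheta\pi\Big)\ddot c+\frac{\sin\vartheta}\pi\big(\ddot s+s\dot\vartheta^2\big).\tag{2}$$
The dual is convex, with slope in $[0,1]$, $\hat\sigma(-1)=0$ and $\hat\sigma(1)=1$. Therefore
$$\max(0,\rho)\le\hat\sigma(\rho)\le(1+\rho)/2.\tag{3}$$
In both cases $T_\sigma$ is continuously differentiable on the convex set $\{a,b>0,\ c^2\le ab\}$, including at singular matrices.

**Concentration.** We denote the sub-Gaussian norm by $\|\cdot\|_{\rm sg}$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms.

Bernstein's inequality states that if martingale differences have conditional sub-exponential norms at most $b_k$, their sum is $O\big(\sqrt{t\sum b_k^2}+t\max b_k\big)$ with probability at least $1-2e^{-t}$. See [19, §2.8], whose moment generating function proof applies to martingales.

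The matrix Freedman inequality [18] concerns symmetric $m\times m$ martingale differences with $\|X_k\|\le b$ and $\|\sum_k\mathbb E_{k-1}X_k^2\|\le\nu$ almost surely. It states that
$$\Pr\Big(\max_k\Big\|\sum_{l\le k}X_l\Big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2/2}{\nu+bt/3}\Big).\tag{4}$$

**Three elementary inequalities.** If $q\ge0$ on $\mathbb R$ is twice differentiable, Taylor's formula gives Glaeser's inequality [12],
$$q'(0)^2\le2q(0)\sup|q''|.\tag{5}$$

If $\|\xi\|_4\le b\|\xi\|_2$, the Hölder and Paley–Zygmund inequalities give
$$\mathbb E|\xi|\ge\frac{\|\xi\|_2}{b^2},\qquad\text{and, if }\mathbb E\xi=0,\qquad\Pr\Big(\xi\le-\frac{\|\xi\|_2}{4b^2}\Big)\ge\frac1{16b^4}.\tag{6}$$

If two $2\times2$ covariances satisfy $\pm(\Sigma'-\Sigma)\preceq t\Sigma$ with $t\le1/2$, the chi-square divergence of $N(0,\Sigma')$ from $N(0,\Sigma)$ is at most $(1-t^2)^{-1}-1$. So Cauchy–Schwarz gives
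$$|\mathbb E_{\Sigma'}f-\mathbb E_\Sigma f|\le2t\,(\mathbb E_\Sigma f^2)^{1/2}.\tag{7}$$

## 6 Hybrid kernels

We pass from $K_{\mathcal S}$ to $K_{\mathbf w}$ by giving the nodes finite width one at a time. Fix $m$ inputs and a topological order with the input nodes first, and assume $r\gtrsim\Theta\Lambda$. For a matrix $K$, let $K^{ij}=(K_{ii},K_{jj},K_{ij})$, where $i=j$ is allowed.

**The interpolation.** Let $K_v$ be the empirical Gram matrix at $v$. Given the earlier nodes, $K_v$ is the average of $r$ independent copies of $\phi\phi^\top$, where $\phi\in\mathbb R^m$ lists the values of one neuron. Let $A_v$ be its conditional mean and $\Delta_v=K_v-A_v$. Then
$$A_v^{ij}=T_{\sigma_v}\big(\operatorname{avg}_{u\in\mathrm{in}(v)}K_u^{ij}\big).$$

For a fixed $v$, define $\Gamma_{ij}(a,b,c)$ as follows. Place $K_u^{ij}$ at each node $u$ before $v$, and place $(a,b,c)$ at $v$. At each later node $u$, average the incoming matrices and apply $T_{\sigma_u}$. Output the off-diagonal entry at $o$.

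Let $G_v(K)$ be the matrix with entries $\Gamma_{ij}(K^{ij})$. For the first non-input node, $G_v(A_v)=K_{\mathcal S}$. If $v'$ immediately follows $v$, then $G_{v'}(A_{v'})=G_v(K_v)$. Summing over non-input nodes gives
$$K_{\mathbf w}-K_{\mathcal S}=\sum_v\big(G_v(K_v)-G_v(A_v)\big).\tag{8}$$

**The weight of a node.** Walk backward from $u$, choosing an incoming neighbor uniformly at each step. Let $p_{uv}$ be the probability of visiting $v$, and let
$$\theta_v=p_{ov}\,\beta^{2(D-\mathrm{depth}(v))}.$$
The walk visits at most one node of each depth, so
$$\sum_vp_{uv}\le D,\qquad\sum_v\beta^2\theta_v\le\Theta.\tag{9}$$

**Good nodes.** Let $\epsilon_0=\alpha_0\sqrt{\Lambda/r}$, which we may assume is at most $1/(4\beta^D)$. For bounded activations, call $v$ *good* if $\|\Delta_v\|_\infty\le\beta\epsilon_0$. For the ReLU, call $v$ good if $\pm\Delta_v^{ij}\preceq\epsilon_0A_v^{ij}$ for all $i,j$ and the diagonal of $K_v$ lies in $[1/2,2]$.

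Suppose all nodes before $v$ are good. Then every diagonal entry arising in the evaluation of $G_v(A_v)$ lies in $[1/2,2]$. If $v$ is also good, the same holds for $G_v(A_v+t\Delta_v)$ with $0\le t\le1$. Indeed, for the ReLU these entries are averages of numbers in that interval. For bounded activations they are within $\epsilon_0(\beta+\dots+\beta^D)\le1/2$ of $1$.

**Lemma 6.** With probability at least $1-\delta/3$, all nodes are good.

*Proof.* The bounded case follows from Hoeffding's inequality and a union bound.

For the ReLU, condition on the nodes before $v$ and suppose they are good. Write $A=A_v$, $\rho_{ij}=A_{ij}/\sqrt{A_{ii}A_{jj}}$ and $\phi_i/\sqrt{A_{ii}}=\sigma(X_i)$, where the $X_i$ are jointly Gaussian and standard. The variables $F_\pm=\sigma(X_i)\pm\sigma(X_j)$ are orthogonal, and $\mathbb EF_\pm^2=2(1\pm\rho_{ij})$. By (3), $\rho_{ij}\ge0$ and $\mathbb E(X_i-X_j)^2\le4(1-\rho_{ij})$. Since $\sigma$ is Lipschitz,
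$$\|F_\pm\|_{\rm sg}^2\lesssim1\pm\rho_{ij}.\tag{10}$$
Apply Bernstein's inequality to $F_+^2$, $F_-^2$ and $F_+F_-$. For large $\alpha_0$ this gives $\pm\Delta_v^{ij}\preceq\epsilon_0A^{ij}$ for all $i,j$, except with probability $\delta/(6|\mathcal S|)$.

For the diagonal, $V(a)=a$ gives $K_u(i,i)-1=\sum_vp_{uv}\Delta_v(i,i)$. Multiply the $v$th term by the indicator that all nodes before $v$ are good. The result is a martingale, in which each neuron of $v$ contributes a difference of sub-exponential norm $O(p_{uv}/r)$. By (9) and $r\gtrsim D\Lambda$, these sums are at most $1/2$ in absolute value for all $u,i$, except with probability $\delta/6$. Outside the exceptional events, there can be no first bad node. ∎

In the rest of this section and in Sections 7.1–7.2, fix $v$ and condition on the earlier nodes, assumed good. Write
$$A=A_v,\quad H=G_v(A),\quad\theta=\theta_v,\quad\rho_{ij}=\frac{A_{ij}}{\sqrt{A_{ii}A_{jj}}},\quad\psi_i=\frac{\phi_i^2}{A_{ii}}.$$
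We need two descriptions of $\Gamma$.

**Lemma 7 (Lipschitz features).** Let $\mathcal G$ be a real separable Hilbert space. For each node $u$ there are maps $\Phi_{u,1},\dots,\Phi_{u,m}$ from $\mathcal G$ to a common Hilbert space with two properties.

1. If the Gram matrix of $z,z'\in\mathcal G$ is placed at $v$ in the evaluation of $\Gamma_{ij}$, then the matrix at $u$ is the Gram matrix of $\Phi_{u,i}(z),\Phi_{u,j}(z')$.
2. The squared Lipschitz constant of $\Phi_{u,i}$ is at most $p_{uv}\beta^{\mathrm{depth}(u)-\mathrm{depth}(v)}$.

*Proof.* Before $v$, use constant maps with Gram matrix $K_u$. At $v$, use the identity. At a later node, take the direct sum of the incoming maps, scaled by $|\mathrm{in}(u)|^{-1/2}$. This averages the Gram matrices and the bounds on the squared Lipschitz constants.

Then compose with $z\mapsto\sigma_u(X_z)\in L^2$, where $(X_z)$ is a centered Gaussian process with covariance $\langle z,z'\rangle$. This applies $T_{\sigma_u}$ to Gram matrices. The map is $C$-Lipschitz for bounded activations. For the ReLU it preserves norms and, by (3), does not decrease inner products, so it is $1$-Lipschitz. ∎

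**Lemma 8 (Positive coefficients).** There are PSD matrices $B_0,B_1,\dots$ such that
$$\Gamma_{ij}\big(A_{ii},A_{jj},\zeta\sqrt{A_{ii}A_{jj}}\big)=\sum_kB_k(i,j)\,\zeta^k\qquad(-1\le\zeta\le1),$$
with absolute convergence.

*Proof.* We show that the off-diagonal entry at every node has such an expansion. This is clear up to and including $v$, and averaging preserves it.

Suppose the matrix entering an activation is $(a_i,a_j,c_{ij}(\zeta))$. Here $a_i$ depends on neither $j$ nor $\zeta$, and $c_{ii}(1)=a_i$. Since the coefficients are PSD, Cauchy–Schwarz bounds the sum of the absolute coefficients of $c_{ij}$ by $\sqrt{a_ia_j}$. We may therefore substitute $c_{ij}$ into (1) and rearrange. The new coefficients are PSD by the Schur product theorem. ∎

## 7 Proofs

### 7.1 Regularity of the hybrids

Let $M_{ij}=\partial_c\Gamma_{ij}(A^{ij})$ and $N_{ij}=\partial_a\Gamma_{ij}(A^{ij})$. Then $M$ is symmetric and $\partial_b\Gamma_{ij}(A^{ij})=N_{ji}$. The first-order effect of one neuron is the symmetric matrix
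$$Z(\phi)_{ij}=M_{ij}\phi_i\phi_j+N_{ij}\phi_i^2+N_{ji}\phi_j^2.$$
With $\phi^1,\dots,\phi^r$ the neurons of $v$, define the remainder $\mathcal R_v$ by
$$G_v(K_v)-G_v(A)=\frac1r\sum_{l=1}^r\big(Z(\phi^l)-\mathbb EZ\big)+\mathcal R_v.\tag{11}$$
Also define the random matrix
$$S_{ij}=\sum_kk^2(\psi_i-\psi_j)^2\,\big|B_k(i,j)\rho_{ij}^k\big|.$$

**Lemma 9.**

(a) $|M_{ij}|,|N_{ij}|\lesssim\theta$.

(b) If $v$ is good, then $\|\mathcal R_v\|_\infty\lesssim\beta^2\theta\epsilon_0^2$.

(c) $(\mathbb ES_{ij}^2)^{1/2}\lesssim\beta^2\theta$.

Part (a) and monotone convergence give $\sum_kkB_k(i,i)=A_{ii}M_{ii}\lesssim\theta$. By Cauchy–Schwarz, it therefore also gives
$$\sum_kk|B_k(i,j)|\lesssim\theta.\tag{12}$$

*Proof for bounded activations.* Part (a) is the chain rule, since each $T_\sigma$ is $\beta$-Lipschitz.

We next show that the derivative of $T_\sigma$ is $O(\beta)$-Lipschitz where $a,b\in[1/2,2]$. Mollification preserves the bounds on $\sigma,\sigma',\sigma''$, and the gradients of $\bar\sigma$ converge pointwise, so we may assume $\sigma$ is smooth with bounded derivatives. The second derivatives of $\bar\sigma$ are constant multiples of $e_{kl}$ with $k+l=4$, and $|e_{22}|\le C^2$.

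For the other terms, write $X=\sqrt a\,\xi$ and $X'=c\xi/\sqrt a+\xi'$, with $\xi$ standard and $\xi'$ independent of $\xi$. Integration by parts reads
$$\mathbb E[f'(X)g]=a^{-1/2}\,\mathbb E[f(X)(\xi g-\partial_\xi g)].$$
Use it once for $e_{31}$ and twice for $e_{40}$. Only derivatives of order at most two remain, so both terms are $O(C^2)$. The terms $e_{13}$ and $e_{04}$ are symmetric.

Now move the matrix at $v$ along a segment at speed $\nu$ in $\|\cdot\|_\infty$, with all diagonal entries staying in $[1/2,2]$. Let $k=\mathrm{depth}(u)-\mathrm{depth}(v)$. By induction, the matrix at $u$ has speed at most $p_{uv}\beta^k\nu$, and its velocity is $\alpha p_{uv}\beta^{2k}\nu^2$-Lipschitz. The inductive step for the second bound is
$$\beta\cdot\alpha p_{uv}\beta^{2k-2}+O(\beta)\,(p_{uv}\beta^{k-1})^2\le\alpha p_{uv}\beta^{2k},$$
which holds for large $\alpha$ because $\beta\ge2$.

The segment $A^{ij}+t\Delta_v^{ij}$ gives (b). The segment $(A_{ii},A_{ii},\zeta A_{ii})$ gives $\sum_kk(k-1)B_k(i,i)\lesssim\theta$. With (12), Cauchy–Schwarz and $0\le\psi_i\le\beta$, this gives (c). ∎

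*Proof for the ReLU.* The two coefficients in (2) are nonnegative and sum to at most $1$. This is why the bounds do not grow with depth.

(a) Perturb the matrix at $v$ at unit speed. The diagonal entries entering a later node $u$ move at speed at most $p_{uv}$, so $|\dot s|\le2p_{uv}$. By (2) and induction, the off-diagonal entry at $u$ moves at speed at most $2p_{uv}$.

(b) First suppose $\Sigma=A^{ij}$ is positive definite. Put $E=\Sigma^{-1/2}\Delta_v^{ij}\Sigma^{-1/2}$, so that $\|E\|\le\epsilon_0$. The columns of $(I+tE)^{1/2}\Sigma^{1/2}$ have Gram matrix $\Sigma+t\Delta_v^{ij}$ and move at speed $O(\epsilon_0)$.

Consider a later node $u$ with $p_{uv}>0$. By (3), the matrix $(a,b,c)$ entering its activation is positive definite, so it is smooth in $t$. By the proof of Lemma 7, it is the Gram matrix of two vectors that move at speed $O(\sqrt{p_{uv}}\,\epsilon_0)$. These vectors have squared length at least $1/2$, so $\dot\vartheta^2\lesssim p_{uv}\epsilon_0^2$. Moreover $a,b$ are affine in $t$ with slopes $O(p_{uv}\epsilon_0)$, so
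$$|\ddot s|=\frac s4\Big(\frac{\dot a}a-\frac{\dot b}b\Big)^2\lesssim p_{uv}\epsilon_0^2.$$
Thus $|\ddot s+s\dot\vartheta^2|\le\alpha p_{uv}\epsilon_0^2$. By (2) and induction, the second derivative of the off-diagonal entry at $u$ obeys the same bound, with the same $\alpha$. Taylor's formula at $u=o$ gives (b).

If $\Sigma$ is singular, apply this argument to $\Sigma+\nu I$ and let $\nu\downarrow0$. The bound passes to the limit because $\Gamma_{ij}$ is continuously differentiable.

(c) We have $\psi_i-\psi_j=F_+F_-$, so (10) gives $\|(\psi_i-\psi_j)^2\|_2\lesssim1-\rho_{ij}$. Now use (12) and the inequality $k\rho^k(1-\rho)\le1$ for $\rho\in[0,1]$. ∎

### 7.2 The variance of one neuron

Let $W=K_{\mathcal S}+\lambda mI$, and write $X^\circ=W^{-1/2}XW^{-1/2}$. Since $W\succeq\lambda mI$,
$$\|X^\circ\|\le\|X\|_\infty/\lambda.\tag{13}$$
This alone bounds the variance of $Z^\circ$ by a multiple of $\lambda^{-2}$, which would reproduce the quartic rate. The next lemma obtains $\lambda^{-1}$ and is the main step of the paper. Let $\mathcal E$ be the event $\max_i\phi_i^2\le\alpha_1\beta^2\Lambda'$, for a large constant $\alpha_1$.

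**Lemma 10.** If $H\preceq2W$, then $\big\|\mathbb E\big[(Z^\circ)^2\mathbf 1_{\mathcal E}\big]\big\|\lesssim\beta^2\theta\Lambda'/\lambda$.

*Proof.* Define
$$U_{ij}=M_{ij}\phi_j+2N_{ij}\phi_i,\qquad Y_{ij}=\phi_iU_{ij},\qquad P=\mathbb EY,\qquad Q_{ij}=M_{ij}A_{ij},$$
and let $\Psi=\mathrm{diag}(\psi)$. Then $Z=(Y+Y^\top)/2$ and $2N_{ij}\phi_i^2=\psi_i(P_{ij}-Q_{ij})$. It follows that
$$Z=Y+\tfrac12\big(P^\top\Psi-\Psi P+J\big),\qquad J=\Psi Q-Q\Psi.\tag{14}$$
We bound these terms separately.

*The term $Y$.* Apply Lemma 7 with $\mathcal G$ the $L^2$ space of the law of $\phi$. Its elements $\phi_1,\dots,\phi_m$ have Gram matrix $A$. For $g\in\mathbb R^m$ and $e\in\mathcal G$, consider
$$t\mapsto\Big\langle\Phi_{o,i}(\phi_i+te),\ \sum_jg_j\Phi_{o,j}(\phi_j)\Big\rangle=\sum_jg_j\,\Gamma_{ij}\big(\|\phi_i+te\|^2,\ A_{jj},\ A_{ij}+t\langle e,\phi_j\rangle\big).$$
The left side is Lipschitz with constant $\|e\|\sqrt{\theta\,g^\top Hg}$. The right side has derivative $\langle e,(Ug)_i\rangle$ at $0$. Taking $e=(Ug)_i$ gives
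$$\mathbb E(Ug)_i^2\le\theta\,g^\top Hg\le2\theta\,g^\top Wg\qquad\text{for every }i.\tag{15}$$
Sum over $i$, and use the definition of $\mathcal E$ and $W^{-1}\preceq I/(\lambda m)$. This yields
$$\mathbb E\big[(Y^\circ)^\top Y^\circ\mathbf 1_{\mathcal E}\big]\preceq\frac{2\alpha_1\beta^2\theta\Lambda'}\lambda\,I.$$

*The term $\Psi P$ and its transpose.* We have $(Pg)_i=\mathbb E[\phi_i(Ug)_i]$. By Cauchy–Schwarz and (15), $(Pg)_i^2\le4\theta\,g^\top Wg$. Since $\mathbb E\psi_i^2\lesssim\beta^2$,
$$\mathbb E\|(\Psi P)^\circ\|^2\le\frac{4\theta\,\mathbb E\|\psi\|^2}{\lambda m}\lesssim\frac{\beta^2\theta}\lambda.$$

*The commutator $J$.* Let $\iota=\sqrt{-1}$. For $g\in\mathbb C^m$ and real $t$, put
$$q(t)=\sum_k\sum_{i,j}\bar g_ig_j\,B_k(i,j)\rho_{ij}^k\,e^{\iota tk(\psi_i-\psi_j)}.$$
The matrix with entries $B_k(i,j)\rho_{ij}^k$ is PSD by the Schur product theorem. The $k$th term of $q$ is its Hermitian form at the vector $(g_je^{-\iota tk\psi_j})_j$. Hence $q\ge0$.

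By Lemma 8, $q(0)=g^*Hg$ and $Q_{ij}=\sum_kkB_k(i,j)\rho_{ij}^k$. Termwise differentiation is justified almost surely by (12) and Lemma 9(c). It gives
$$q'(0)=g^*(\iota J)g,\qquad|q''(t)|\le\|S\|_F\|g\|^2.$$
Inequality (5) now yields
$$|g^*(\iota J)g|^2\le2\,g^*Hg\;\|S\|_F\|g\|^2\le\frac{4\|S\|_F}{\lambda m}\,(g^*Wg)^2.$$
The matrix $\iota J$ is Hermitian, so $\|J^\circ\|^2\le4\|S\|_F/(\lambda m)$. Lemma 9(c) gives $\mathbb E\|S\|_F\lesssim m\beta^2\theta$. Therefore $\mathbb E\|J^\circ\|^2\lesssim\beta^2\theta/\lambda$.

Finally, $(\sum_kX_k)^\top(\sum_kX_k)\preceq4\sum_kX_k^\top X_k$ for any four matrices. Apply this to the normalized terms of (14). ∎

### 7.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $\chi_v$ be the indicator that all nodes before $v$ are good and $G_v(A_v)\preceq2W$. It is determined by the nodes before $v$. Reveal the neurons one at a time, and associate with the $l$th neuron of $v$ the martingale difference
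$$X_{v,l}=\frac{\chi_v}r\Big(Z(\phi^l)^\circ\,\mathbf 1_{\mathcal E}(\phi^l)-\mathbb E\big[Z^\circ\mathbf 1_{\mathcal E}\big]\Big),$$
taken to be zero if $\chi_v=0$. By Lemma 9(a), (13), Lemma 10 and (9), inequality (4) applies with
$$b,\ \nu\ \lesssim\ \frac{\Theta\Lambda'}{\lambda r}=\frac{\eta^2}{\alpha\Lambda}.$$
For large $\alpha$, all partial sums have norm at most $\eta/3$, except with probability $\delta/3$.

We next remove the truncation. For bounded activations $\mathcal E$ always holds. For the ReLU, when $\chi_v=1$, the Gaussian tail bound gives
$$\Pr(\mathcal E^c)\le me^{-\alpha_1\Lambda'/8}\le\frac\delta{3r^2|\mathcal S|}.$$
So, except with probability $\delta/3$, no neuron with $\chi_v=1$ is truncated. By Cauchy–Schwarz and Lemma 9(a), $\|\mathbb E[Z\mathbf 1_{\mathcal E^c}]\|_\infty\lesssim\theta_v/r$. By (13), the normalized biases have norms summing to $O(\Theta/(\lambda r))\le\eta/3$.

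By Lemma 6, all nodes are good except with probability $\delta/3$. In that case Lemma 9(b) gives
$$\sum_v\|\mathcal R_v^\circ\|=O(\Theta\epsilon_0^2/\lambda)\le\eta/3.$$

Suppose none of the three exceptional events occurs. The first non-input node has $\chi_v=1$. If $\chi_u=1$ for all $u$ up to and including $v$, summing (11) gives $\|(G_v(K_v)-K_{\mathcal S})^\circ\|\le\eta$. Then $G_v(K_v)\preceq2W$, so the next indicator is also $1$. At $v=o$ we obtain $\|(K_{\mathbf w}-K_{\mathcal S})^\circ\|\le\eta$, which is the claim. ∎

*Proof of Theorem 2.* Take $m=2$ and consider the off-diagonal entry of (8) and (11). Multiply the linear terms at $v$ by the indicator that the earlier nodes are good. By Lemma 9(a), each neuron contributes a martingale difference of sub-exponential norm $O(p_{ov}/r)$. By (9), the sum is $O(\sqrt{D\Lambda/r})$ with probability at least $1-\delta/2$. On the event of Lemma 6, all indicators equal $1$ and the remainders sum to $O(D\Lambda/r)$. Both quantities are at most $\epsilon/2$. ∎

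### 7.4 Proof of Theorem 3

By scaling it suffices to treat unit balls and accuracy $1/\tau$, where $\tau=LR/\epsilon\ge1$. As in [10], we pass through an auxiliary sample.

**Lemma 11.** Let $m=\lceil\alpha\beta\tau^2/\delta\rceil$ for a large constant $\alpha$. Suppose that for any $m$ inputs, with probability at least $1-\delta/4$,
$$K_{\mathcal S}\preceq2K_{\mathbf w}+\frac m{4\tau^2}I\qquad\text{and}\qquad K_{\mathbf w}\preceq2K_{\mathcal S}+\frac m{4\tau^2}I.\tag{16}$$
Then the conclusion of Theorem 3 holds.

*Proof.* For every $\mathbf x$ we have $\mathbb E_{\mathbf w}\kappa_{\mathbf w}(\mathbf x,\mathbf x)\le\beta$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the weights have two properties:

- $\mathbb E_{\mathbf x\sim\mu}\kappa_{\mathbf w}(\mathbf x,\mathbf x)\le2\beta/\delta$;
- a sample from $\mu^m$ satisfies (16) with probability at least $1/2$.

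Fix such weights, and let $\hat\mu$ be the empirical measure of the sample. A kernel ball of radius $\sqrt2$ has Rademacher complexity at most $\sqrt{2\,\mathbb E_\mu\kappa(\mathbf x,\mathbf x)/m}$ [4]. Symmetrization and contraction therefore give
$$\mathbb E\sup_{f\in\mathcal H_{\mathcal S}^{\sqrt2},\ h\in\mathcal H_{\mathbf w}^{\sqrt2}}\Big(\|f-h\|_{L^1(\mu)}-\|f-h\|_{L^1(\hat\mu)}\Big)=O\Big(\sqrt{\frac\beta{\delta m}}\Big)\le\frac1{8\tau}.$$
The supremum is nonnegative, so it is at most $1/(2\tau)$ with probability at least $3/4$. Choose a sample for which both this bound and (16) hold.

The value vectors of a unit kernel ball on the sample form an ellipsoid with support function $\sqrt{g^\top Kg}$. By (16),
$$\sqrt{g^\top K_{\mathcal S}g}\le\sqrt2\sqrt{g^\top K_{\mathbf w}g}+\frac{\sqrt m}{2\tau}\|g\|.$$
So the ellipsoid of $\mathcal H_{\mathcal S}^1$ lies in the sum of the ellipsoid of $\mathcal H_{\mathbf w}^{\sqrt2}$ and a Euclidean ball of radius $\sqrt m/(2\tau)$. Thus each $f\in\mathcal H_{\mathcal S}^1$ has an $h\in\mathcal H_{\mathbf w}^{\sqrt2}$ with $\|f-h\|_{L^2(\hat\mu)}\le1/(2\tau)$, and hence $\|f-h\|_{L^1(\mu)}\le1/\tau$. The other direction is symmetric. ∎

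*Proof of Theorem 3.* Apply Theorem 1 with $\eta=1/2$ and failure probability $\delta/4$. It gives (16) once $\lambda\le1/(4\tau^2)$, that is, once $r\gtrsim\Theta\tau^2\Lambda\Lambda'$. With the above $m$,
$$\Lambda\lesssim\Lambda_0:=\log(2\beta\tau|\mathcal S|/\delta).$$
This settles the bounded case.

For the ReLU we need $r/(\Lambda_0+\log r)\gtrsim D\tau^2\Lambda_0$. The left side increases with $r$. At $r=\alpha D\tau^2\Lambda_0^2$ we have $\log r\le\log\alpha+O(\Lambda_0)$, because $D\le|\mathcal S|$. So the requirement holds for large $\alpha$. ∎

### 7.5 Proof of Theorem 4

In this subsection constants may depend on $\sigma$.

For the normalized $\tanh$ we have $\hat\sigma'(1)>1$, so additive errors near correlation $1$ are amplified. We instead measure errors in the hyperbolic distance
$$\mathrm{dist}(\rho,\rho')=|\operatorname{artanh}\rho-\operatorname{artanh}\rho'|,$$
which is the scale of Fisher's transformation. Each of $\pm1$ is at distance $0$ from itself and $\infty$ from every other point. A small distance $O(t)$ is equivalent to $1\pm\rho=e^{O(t)}(1\pm\rho')$ for both signs.

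**Lemma 12.** If $\sigma$ is nonconstant, then $\mathrm{dist}(\hat\sigma(\rho),\hat\sigma(\rho'))\le\mathrm{dist}(\rho,\rho')$. Also,
$$\mathrm{dist}(\operatorname{avg}_u\rho_u,\operatorname{avg}_u\rho'_u)\le\max_u\mathrm{dist}(\rho_u,\rho'_u).$$

*Proof.* By (1), $\hat\sigma$ is a nonconstant power series with nonnegative coefficients summing to $1$. It maps the open unit disc into itself, so the first claim is the Schwarz–Pick lemma.

For the second, let $f_t(\rho)=(\rho+\tanh t)/(1+\rho\tanh t)$. Then $\mathrm{dist}(\rho,\rho')\le t$ means that $\rho\le f_t(\rho')$ and $\rho'\le f_t(\rho)$. Since $f_t$ is concave on $[-1,1]$, both inequalities survive averaging. ∎

When $\hat\sigma'(1)>1$, choose $\rho_*\in[0,1)$ with $\hat\sigma(\rho)\le\rho$ on $[\rho_*,1]$, and put
$$\omega(\rho)=\sqrt{1-\max(|\rho|,\rho_*)}.$$
This function is concave and within constant factors of $\sqrt{1-\rho^2}$. Since $|\hat\sigma(\rho)|\le\max(|\rho|,\rho_*)$,
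$$\omega(\hat\sigma(\rho))\ge\omega(\rho).\tag{17}$$

**Lemma 13.** Suppose $\hat\sigma'(1)>1$. Let $(X,X')$ be centered Gaussian with covariance $\Sigma\preceq2\,(1,1,\rho)$. Then $F_\pm=\sigma(X)\pm\sigma(X')$ satisfy $\|F_\pm\|_{\rm sg}^2\lesssim1\pm\hat\sigma(\rho)$.

*Proof.* Fix a sign $s$, and choose $e\in\{\pm1\}$ with $e\rho\ge0$.

If $1+s\hat\sigma(e)>0$, then $1+s\hat\sigma$ is positive on the closed interval between $0$ and $e$, and so is bounded below there. The claim follows from $|F_s|\le2C$.

Otherwise $\sigma(x)+s\sigma(ex)$ vanishes identically. Then $|F_s|\le C|X'-eX|$, and $X'-eX$ has variance at most $4(1-|\rho|)$. By (17), $1-|\rho|\lesssim\omega(\hat\sigma(\rho))^2\le1+s\hat\sigma(\rho)$. ∎

*Proof of Theorem 4(a).* Fix $\mathbf x,\mathbf y$ and let $\epsilon_1=\sqrt{\log(2|\mathcal S|/\delta)/r}$. By hypothesis, $D\epsilon_1$ is at most a small constant times $\epsilon$.

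Let $(a_v,b_v,c_v)$ be the empirical Gram matrix at $v$, and let $\rho_v=2c_v/(a_v+b_v)$. Write $\kappa_v$ for $\kappa_v(\mathbf x,\mathbf y)$. For the node under consideration, let $\Sigma=(a,b,c)$ be the average of the incoming empirical matrices, and put
$$\rho=\frac{2c}{a+b},\qquad\tilde\kappa=\operatorname{avg}_{u\in\mathrm{in}(v)}\kappa_u.$$
We argue by induction in topological order. Each node uses a constant number of concentration bounds, with total conditional failure probability at most $\delta/|\mathcal S|$.

*Variances.* Near $1$ we have $|V'|\le\gamma'$ for some $\gamma'<1$. By Hoeffding's inequality, $(a_v,b_v,c_v)=T_\sigma(\Sigma)+O(\epsilon_1)$. Summing a geometric series gives $a_v,b_v=1+O(\epsilon_1)$, uniformly in $v$. It follows that $\rho$ is a weighted average of the incoming $\rho_u$, with weights within a factor $e^{O(\epsilon_1)}$ of uniform.

*The case $\hat\sigma'(1)\le1$.* Here $\hat\sigma$ is $1$-Lipschitz on $[-1,1]$, and $\rho_v=\hat\sigma(\rho)+O(\epsilon_1)$. Hence
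$$|\rho_v-\kappa_v|\le\operatorname{avg}_u|\rho_u-\kappa_u|+O(\epsilon_1),$$
and $|\rho_o-\kappa_o|=O(D\epsilon_1)$.

*The case $\hat\sigma'(1)>1$.* We maintain the two bounds
$$|a_v-b_v|\le\alpha_2\epsilon_1\,\omega(\kappa_v),\qquad\mathrm{dist}(\rho_v,\kappa_v)\le\alpha_3\epsilon_1\,\mathrm{depth}(v).\tag{18}$$
They hold at the inputs. We choose $\alpha_2\ge1$ first, then $\alpha_3$, and then take $D\epsilon_1$ small enough. The implied constants below do not depend on $\alpha_2,\alpha_3$.

Assume (18) at the incoming nodes. Concavity of $\omega$ and Lemma 12 give
$$|a-b|\le\alpha_2\epsilon_1\omega(\tilde\kappa),\qquad\mathrm{dist}(\rho,\tilde\kappa)\le\alpha_3\epsilon_1(\mathrm{depth}(v)-1)+O(\epsilon_1)\le1.\tag{19}$$
In particular $|a-b|=O(\alpha_2\epsilon_1)\sqrt{1-\rho^2}$.

In the basis $(1,\pm1)/\sqrt2$, the matrix $\Sigma$ has diagonal entries $\frac{a+b}2(1\pm\rho)$ and off-diagonal entry $\frac{a-b}2$. Therefore
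$$\pm\big(\Sigma-(1,1,\rho)\big)\preceq O(\alpha_2\epsilon_1)\,(1,1,\rho).$$
By (7) and Lemma 13,
$$\mathbb E_\Sigma F_\pm^2=2\big(1\pm\hat\sigma(\rho)\big)\big(1+O(\alpha_2\epsilon_1)\big).$$
The empirical mean of $F_\pm^2$ is $(a_v+b_v)(1\pm\rho_v)$. Bernstein's inequality and Lemma 13 thus give $\mathrm{dist}(\rho_v,\hat\sigma(\rho))=O(\alpha_2\epsilon_1)$. With (19) and Lemma 12, this proves the second bound in (18) when $\alpha_3$ is a large multiple of $\alpha_2$.

The empirical mean of $F_+F_-$ is $a_v-b_v$, and its expectation is $V(a)-V(b)$. Bernstein's inequality and Lemma 13 give
$$|a_v-b_v|\le\gamma'|a-b|+O(\epsilon_1)\sqrt{1-\hat\sigma(\rho)^2}\le\big(\gamma'\alpha_2+O(1)\big)\,\epsilon_1\omega(\kappa_v).$$
The last step uses (17), (19) and $\mathrm{dist}(\hat\sigma(\rho),\kappa_v)\le1$. For large $\alpha_2$, this proves the first bound in (18).

In both cases $|c_o-\kappa_o|=O(D\epsilon_1)\le\epsilon$, which is the kernel statement. Applying it to all $m^2$ pairs, with accuracy $1/(4\tau^2)$ and failure probability $\delta/(4m^2)$, gives (16). Lemma 11 then gives the function space statement. ∎

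*Proof of Theorem 4(b).* Let $q_k$ be the value of $\kappa_{\mathbf w}(\mathbf x,\mathbf x)$ at depth $k$ of a chain. Then $q_0=1$ and $q_k=V(q_{k-1})+\xi_k$, where the $\xi_k$ are martingale differences with $\|\xi_k\|_4=O(r^{-1/2})$. Since $\gamma\ne0$, the function $\sigma^2$ is nonconstant, and so $\|\xi_1\|_2=\Omega(r^{-1/2})$. Put
$$y_k=\sum_{j\le k}\gamma^{k-j}\xi_j,\qquad s_k=\frac{|\gamma|^k}{\sqrt r},\qquad\Xi=\sqrt r\sum_{j\ge1}|\gamma|^{-j}|\xi_j|.$$
Then $|y_k|\le\Xi s_k$ and $\|\Xi\|_4=O(1)$. By orthogonality, $\|y_k\|_2=\Omega(s_k)$. So (6) gives a constant $\delta_\sigma>0$ such that
$$\Pr(y_k\le-\delta_\sigma s_k)\ge2\delta_\sigma\qquad\text{for all }k\ge1.$$
Choose $\alpha\ge1$ with $\Pr(\Xi>\alpha)\le\delta_\sigma$.

By Section 7.1, $V(q)=1+\gamma(q-1)+O((q-1)^2)$ on $[1/2,2]$. While the sequence stays in that interval,
$$q_k-1-y_k=\sum_{j\le k}\gamma^{k-j}\,O\big((q_{j-1}-1)^2\big).$$
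Let $s_*\le1$ be a small constant. On the event $\Xi\le\alpha$, induction shows that whenever $s_k\le s_*$,
$$|q_k-1|\le2\alpha s_k,\qquad|q_k-1-y_k|=O(\alpha^2s_k^2)\le\delta_\sigma s_k/2.$$

Take the largest $k\ge1$ with $s_k\le s_*$. If there is none, take $k=1$, where $q_1-1=y_1$ exactly. In either case $s_k\ge s_*/|\gamma|$, and $k\le D$ because $r\le\gamma^{2D}$. With probability at least $\delta_\sigma$ we have $q_k\le1-\epsilon_\sigma$, where $\epsilon_\sigma=\delta_\sigma s_*/(2|\gamma|)$. ∎

### 7.6 Proof of Theorem 5

(a) Let $b=\mathbb E\sigma(X)\in(0,1)$. Since $\kappa_{\mathcal S}-b^2$ is a kernel, the constant function $bR$ lies in $\mathcal H_{\mathcal S}^R$. Let the input be uniform on the standard basis of $\mathbb R^d$, let the label be $bR$, and use the loss $L|\hat y-y|$.

The neuron values at the $d$ inputs are independent copies of $(\sigma(X_l))_{l\le r}$, with the $X_l$ independent standard Gaussians. For $\xi=\sum_lv_l\sigma(X_l)-y$ we have $\|\xi\|_4\lesssim\|\xi\|_2$, and
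$$\mathbb E\xi^2=(1-b^2)\|\mathbf v\|^2+\Big(b\sum_lv_l-y\Big)^2=\Omega(y^2/r),$$
because $\|\mathbf v\|^2\ge(\sum_lv_l)^2/r$. By (6), $\mathbb E|\xi|=\Omega(|y|/\sqrt r)$.

The quantity $\mathbb E|\xi|$ is a norm in $(\mathbf v,y)\in\mathbb R^{r+1}$. Apply the uniform law of large numbers on its unit sphere. For large $d$, with probability at least $0.9$, the average of $|\xi|$ over the inputs is at least $\frac12\mathbb E|\xi|$ for all $(\mathbf v,y)$. Taking $y=bR$ proves the claim.

(b) By homogeneity, $q_D=\zeta_1\cdots\zeta_D$, where the $\zeta_k$ are independent averages of $r$ copies of $\sigma(X)^2$. They satisfy
$$\mathbb E\zeta_k=1,\qquad\operatorname{Var}\zeta_k=5/r,\qquad\|\zeta_k-1\|_4=O(r^{-1/2}).$$
By Cauchy–Schwarz and (6),
$$2-2\,\mathbb E\sqrt{\zeta_k}=\mathbb E(\sqrt{\zeta_k}-1)^2\ge\tfrac14(\mathbb E|\zeta_k-1|)^2=\Omega(1/r).$$
Hence $\mathbb E\sqrt{q_D}\le e^{-\Omega(D/r)}$, and Markov's inequality gives collapse for $r\le D/\alpha$.

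For $r>D/\alpha$ and $k\le D$, we have $\mathbb Eq_k^4=(1+O(1/r))^k=O(1)$. Burkholder's inequality gives
$$\|q_D-1\|_4^2\lesssim\sum_k\|q_k-q_{k-1}\|_4^2\lesssim D/r.$$
Also $\operatorname{Var}q_D=(1+5/r)^D-1\ge5D/r$. Now apply (6).

(c) Here $V(a)$ is proportional to $3-4e^{-a/2}+e^{-2a}$, so
$$\gamma=\frac{2e^{-1/2}-2e^{-2}}{3-4e^{-1/2}+e^{-2}}=1.328\ldots,\qquad\gamma^2>1.7.$$
On $[0,1]$ the function $V$ is increasing, first convex and then concave, with $V(0)=0$, $V(1)=1$ and $V'(1)>1$. Hence $V(a)<a$ on $(0,1)$. A fixed number $k_0$ of iterations of $V$ therefore maps $[0,1-\epsilon_\sigma]$ into $[0,1/16]$.

For large $\alpha$, Theorem 4(b) gives a depth $k\le D-k_0$ with $\Pr(q_k\le1-\epsilon_\sigma)\ge\delta_\sigma$. Since $V$ is Lipschitz, the noise in the next $k_0$ layers changes the outcome by $O(r^{-1/2})$ in conditional expectation. As $r\ge\alpha$, we get $q_{k+k_0}\le1/8$ with probability at least $\delta_\sigma/2$. ∎

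## 8 Discussion

**The cost of depth.** At any fixed depth, a random network approximates its kernel space at the same rate in the width as independent random features, up to logarithms. Dependence between neurons affects only the prefactor. For the ReLU that prefactor is at most the depth, whatever the topology.

**The choice of activation.** Normalization makes $1$ a fixed point of the variance map, but it does not make that point stable. Theorem 4 shows that stability separates polynomial from exponential width. Expansion of correlations, as with $\tanh$, does not force exponential width, because the sampling noise shrinks in proportion to the quantities being expanded.

**Open questions.** Three points remain unresolved.

- For the ReLU, the factors $D$ and $L^2R^2/\epsilon^2$ are each necessary, but we have not shown that their product is.
- For $|\gamma|<1$, we obtain the quadratic rate and polynomial dependence on depth in separate bounds, and not in a single one.
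- Theorem 4 does not cover the critical case $|\gamma|=1$, or skeletons that mix different activations.
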